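# Bounded Correlation Clustering and k-Arc-connected Augmentation: Lower Bounds for Embedded Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Bounded correlation clustering* asks for a lightest set of edges of a signed graph that meets every cycle having exactly one negative edge and at most $L$ edges in all.

*$k$-Arc-connected augmentation* asks for a lightest set of arcs whose addition to a given set $R$ makes the endpoints of every arc of $R$ $k$-arc-connected.

For undirected planar graphs, Klein, Mathieu, and Zhou gave approximation schemes for $L=\infty$ and $k=2$. We prove lower bounds when $L$ and $k$ are part of the input. Unless NP ⊆ BPP, neither problem has a polynomial-time $2^{\log^{1-\epsilon}n}$-approximation in planar digraphs. The same holds for bounded correlation clustering in undirected graphs on the projective plane. Unless P = NP, the latter problem has no approximation scheme on any closed surface other than the sphere. Unconditionally, the cut relaxation of the augmentation problem has a polynomial integrality gap in planar digraphs.

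**Keywords and phrases** correlation clustering; connectivity augmentation; metric repair; hardness of approximation; planar graphs

## 1 Introduction

### 1.1 Bounded Correlation Clustering

Consider an edge-weighted graph with labels $\langle+\rangle$ and $\langle-\rangle$. Call a cycle *bad* if exactly one of its edges is a $\langle-\rangle$ edge. Correlation clustering [3] amounts to deleting a minimum-weight set of edges that meets every bad cycle [9]. Klein, Mathieu, and Zhou [16] gave a polynomial-time approximation scheme (PTAS) for planar graphs. We ask how far their result can be extended.

In *bounded correlation clustering*, the input also contains an integer $L$, and only the bad cycles with at most $L$ edges must be met. Thus similarity is trusted to be transitive along short chains only. In a digraph, a bad cycle consists of a $\langle-\rangle$ arc $uv$ and a directed $u$-to-$v$ path of $\langle+\rangle$ arcs.

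▶ **Theorem 1.** *Consider bounded correlation clustering in simple graphs with unit weights, where $L$ is part of the input.*

1. *For any $\epsilon>0$, unless* NP ⊆ BPP, *there is no polynomial-time $2^{\log^{1-\epsilon}n}$-approximation algorithm for undirected graphs embedded in the projective plane, nor for planar digraphs.*
2. *For some $\epsilon>0$, $(1+\epsilon)$-approximation is* NP*-hard for these two classes, and also for undirected graphs embedded in the torus.*

Every closed surface other than the sphere contains a Möbius band or a punctured torus. So, unless P = NP, the sphere is the only closed surface on which the undirected problem might have a PTAS.

**Related work**

For $L=\infty$, the undirected problem has a constant-factor approximation on every fixed surface [9]. Theorem 1 shows that this guarantee also fails once cycle lengths are bounded.

With unit weights, our undirected problem is *graph metric repair* with two edge lengths: 1 for $\langle+\rangle$ and $L$ for $\langle-\rangle$. Metric repair asks to change as few lengths as possible so that every edge becomes a shortest path. Fan et al. [13] showed that this is equivalent to meeting every cycle in which one edge is longer than the others together. They also reduced multicut and length-bounded cut [2] to metric repair. Under the Unique Games Conjecture, this excludes constant factors in general graphs (see [17]). Etgar, Gilbert, and Tucker-Foltz [12] proved NP-hardness in planar graphs. We know of no published result excluding a PTAS on a fixed surface.

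### 1.2 k-Arc-connected Augmentation

The scheme of [16] works through a dual problem, in which edges are bought so that the endpoints of every edge of a given set $R$ become two-edge-connected. Its distinctive feature is that the demands are themselves edges of the plane graph.

We keep that feature. In *$k$-arc-connected augmentation*, we are given a digraph with non-negative arc-weights, a subset $R$ of its arcs, and an integer $k$. We seek a minimum-weight arc set $S$ such that, for every $uv\in R$, the subgraph $R\cup S$ has $k$ arc-disjoint paths from $u$ to $v$, and also $k$ from $v$ to $u$.

▶ **Theorem 2.** *Both lower bounds of Theorem 1 hold, under the same assumptions, for $k$-arc-connected augmentation in planar digraphs with $k$ part of the input. They hold even if all arcs of $R$ leave one vertex and the arcs of weight zero already provide $k-1$ of the required paths for every demand.*

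The *cut relaxation* has a variable in $[0,1]$ for each arc, fixed to 1 on $R$. It requires value at least $k$ on every directed cut separating the endpoints of an arc of $R$.

▶ **Theorem 3.** *For some $c>0$, there are arbitrarily large planar instances of $k$-arc-connected augmentation, with $k$ unbounded, whose cut relaxation has integrality gap at least $n^c$.*

In our constructions $L$ and $k$ are polynomially large. We leave open the undirected planar case of both problems with $L$ and $k$ in the input. We prove no bound on the running time needed for the problems of [16] themselves.

**Related work**

In undirected graphs, the cut relaxation has gap at most 2 for every $k$ [15]. Neuwohner, Traub, and Zenklusen [19] gave a PTAS for spanning connectivity augmentation in undirected planar graphs with constant $k$.

In general digraphs, rooted $k$-connectivity is as hard as Label Cover [7], and directed Steiner tree already has a polynomial integrality gap [18]. For connectivity one, planarity helps: directed Steiner tree [14] and directed Steiner forest [5] have polylogarithmic approximations in planar digraphs.

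## 2 Techniques and Notations

Both problems ask us to hit short cycles through special edges, the second after planar duality. In an undirected plane graph, two such cycles that cross must meet twice, and they can then exchange subpaths. This obstructs the encoding of independent constraints.

We avoid the exchange in two ways. In the projective plane, any number of cycles can cross pairwise exactly once. In a plane digraph, two cycles can meet their two crossings in opposite orders.

That directed shortest paths can cross in opposite orders is well known; see [4, 6]. Our gadget in Section 5 was suggested by Mañé's example, in which the horocycles of the hyperbolic plane minimize an asymmetric length. In Section 6 we copy variables and subsample constraints, a standard device (see, e.g., [10]). Our layered tests are in the spirit of [8]. A related recent result excludes constant factors for hitting straight lines with points [20]. The only outside theorems our proofs use, besides Menger's, are those of [1] and [11].

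We write $n$ for the number of vertices plus edges. Parallel arcs are allowed in the augmentation problem. All our reductions start from the following object.

▶ **Definition 4** (Layout). A *layout* consists of a vertical strip, finitely many interior points called *gates* with positive integer weights, integers $m_1<\dots<m_J$ with $J\ge2$, and digraphs $T_1,\dots,T_J$ drawn in the strip, such that:

1. Each $T_j$ is drawn without crossings. Its arcs are straight segments, directed from left to right, with slopes within $1/4$ of $m_j$.
2. $T_j$ has a single source $s_j$, on the left side, and a single sink $t_j$, on the right side. These $2J$ points are distinct.
3. Every $s_j$-to-$t_j$ path of $T_j$, called a *route*, contains a gate.

Different digraphs may cross and may share gates. A set of gates is *blocking* if it meets every route, and $OPT$ is the minimum weight of a blocking set. Coordinates are rational. The *size* of a layout is the length of its description with all integers, including numerators and denominators, written in unary.

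A layout is *reversing* if $t_1,\dots,t_J$ appear from bottom to top and $s_1,\dots,s_J$ from top to bottom. It is *swapping* if the indices form two groups, the first lying below the second on the left side and above it on the right side, with each group in the same order on both sides.

▶ **Theorem 5** (Layout Theorem).

1. *For every $\beta\in(0,1)$, a randomized polynomial-time algorithm maps a SAT formula of size $n_0$ to a number $\tau$ and a reversing layout of polynomial size. If the formula is satisfiable, then $OPT\le\tau$. Otherwise $OPT>2^{\Omega(\log^\beta n_0)}\tau$ with probability at least $3/4$.*
2. *Given a cubic graph with $\nu$ vertices and vertex cover number $\tau$, one can construct in polynomial time a reversing layout and a swapping layout, both of polynomial size and with $OPT=2\nu+\tau$.*
3. *For every $h\ge1$, there is a reversing layout of size polynomial in $h$, with unit weights, in which every route contains $h$ gates and every blocking set contains at least $1/64$ of all gates.*

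The proof occupies Sections 6 and 7.

## 3 Theorem 5 Implies Theorems 1, 2, and 3

The following theorem is proved in Sections 4 and 5.

▶ **Theorem 6** (Reduction Theorem). *From a layout one can construct, in time polynomial in its size, an instance of optimum value $OPT$ of:*

1. *bounded correlation clustering in a simple unit-weight graph, embedded in the projective plane if the layout is reversing, and in the torus if it is swapping;*
2. *bounded correlation clustering in a simple unit-weight planar digraph, if the layout is reversing;*
3. *planar $k$-arc-connected augmentation with the restrictions of Theorem 2, if the layout is reversing. If every route contains at least $h$ gates, then the cut relaxation has value at most $1/h$ times the total gate weight.*

**Proof of Theorems 1, 2, and 3.** Given $\epsilon$, take $\beta>1-\epsilon$ in Part 1 of the Layout Theorem and apply the Reduction Theorem. Since $n$ is polynomial in $n_0$, the gap exceeds $2^{\log^{1-\epsilon}n}$ for large $n_0$. An algorithm with that ratio would put SAT in BPP.

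Estimating the vertex cover number of a cubic graph within some constant factor greater than 1 is NP-hard [1]. In Part 2 we have $\tau\ge\nu/2$. So a $(1+\epsilon)$-approximation of $2\nu+\tau$ estimates $\tau$ within $1+5\epsilon$. This proves the remaining claims of Theorems 1 and 2.

Part 3 gives instances of size polynomial in $h$ with integrality gap at least $h/64$, which proves Theorem 3. ◀

## 4 Reduction to Undirected Embedded Graphs

### 4.1 Calibrations

Superimpose $T_1,\dots,T_J$, placing a vertex at every intersection point and at every gate lying on some $T_j$. Segments of different digraphs have different slopes. Hence each resulting arc comes from a unique $T_j$, and we give it *color* $j$.

Split each such gate $g$ into a vertex $g^-$ receiving its incoming arcs and a vertex $g^+$ emitting its outgoing arcs. Add an uncolored *gate arc* $g^-g^+$. Incoming arcs arrive from the left and outgoing arcs leave to the right, so the result is a plane acyclic digraph $\Gamma$. The routes of $T_j$ are exactly the $s_j$-to-$t_j$ paths of $\Gamma$ that use only gate arcs and arcs of color $j$.

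For a map $\phi$ from the vertices to $\mathbb Z^J$ and an arc $a=uv$, put
$$\Delta_l(a)=\phi_l(v)-\phi_l(u),\qquad \ell(a)=\max_l\Delta_l(a).$$
We call $\phi$ a *calibration* if:

- on every arc of color $j$, the maximum is attained only at $l=j$;
- on every gate arc, all the $\Delta_l$ are equal.

A calibration remains one if we multiply it by a positive integer, or add one integer-valued function to all its coordinates. Summing increments along a path gives the following.

▶ **Fact 7.** *Under a calibration, a directed $u$-to-$v$ path has $\ell$-length at least $\phi_j(v)-\phi_j(u)$. Equality holds if and only if it uses only gate arcs and arcs of color $j$.*

▶ **Lemma 8** (Calibration Lemma). *A calibration of $\Gamma$ with polynomially bounded values can be computed in polynomial time.*

**Proof.** Let $\psi_l(X,Y)=2m_lY-m_l^2X$. Along a segment of slope $m$ and horizontal width $d$, this function increases by $(m^2-(m-m_l)^2)d$. If the segment has color $j$ and $l\ne j$, then $|m-m_j|\le1/4$ and $|m-m_l|\ge3/4$. So the increment of $\psi_j$ exceeds that of $\psi_l$ by at least $d/2$.

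Every vertex is a given point or the intersection of two given segments, so its coordinates have polynomially bounded denominators. Thus $d\ge1/Q$ on every colored arc, for some polynomially bounded integer $Q$.

Set $\phi_l=\lfloor6Q\psi_l\rfloor$, evaluating both $g^-$ and $g^+$ at $g$. Before rounding, the margin on each colored arc is at least 3. Rounding changes it by less than 2. ◀

### 4.2 Proof of Part 1 of the Reduction Theorem

Add to all coordinates of the calibration a sufficiently large multiple of a topological numbering of $\Gamma$. Now $\Delta_l(a)\ge1$ for all $l$ and $a$, and the values are still polynomially bounded.

Let $k_j=\phi_j(t_j)-\phi_j(s_j)$. Traversing an arc backward decreases $\phi_j$. Hence, even when directions are ignored, every $s_j$-to-$t_j$ path has length at least $k_j$, with equality exactly for the routes of $T_j$.

Replace each arc $a$ by an undirected path of $\ell(a)$ edges labelled $\langle+\rangle$. Let $L=1+\max_jk_j$. Attach to $s_j$ a new $\langle+\rangle$ path with $L-1-k_j$ edges, and join its other end to $t_j$ by a $\langle-\rangle$ edge. The bad cycles with at most $L$ edges now correspond exactly to the routes.

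On the path replacing a gate arc, give one edge the weight of the gate. Give all other edges of the graph weight $W$, which is one more than the total gate weight. The optimum is then $OPT$.

**The embedding.** Draw $\Gamma$ in a rectangle. For a reversing layout, the $J$ added connections run side by side in one twisted band, and the resulting surface is a Möbius band. For a swapping layout, they run in two untwisted bands whose ends alternate around the rectangle, and the surface is a punctured torus.

**Removing weights.** Replace every edge $uv$ of weight $w$ by $w$ parallel two-edge paths from $u$ to $v$. On each path, the first edge is labelled $\langle+\rangle$ and the second has the label of $uv$. Double $L$.

The new graph is simple and embeds in the same surface. Its bad cycles are obtained from the old ones by choosing one path for each edge. So an edge set meets all new short bad cycles if and only if the old edges for which it touches all $w$ paths meet all old short bad cycles. The optimum is unchanged. ◀

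## 5 Reduction to Planar Digraphs

### 5.1 Closing the Routes in the Plane

▶ **Lemma 9** (Closing Lemma). *For a reversing layout, one can extend $\Gamma$ by colored arcs to a plane digraph $\Gamma'$ with vertices $s'_j,t'_j$, and find a calibration $\phi$ of $\Gamma'$ and an integer $\kappa$, such that:*

1. *The new arcs of color $j$ form disjoint paths from $s'_j$ to $s_j$ and from $t_j$ to $t'_j$, which meet $\Gamma$ only at $s_j$ and $t_j$.*
2. *Arcs $e_j=t'_js'_j$ can be added without crossings so that each has the outer face on its right.*
3. *Every arc $a$ of $\Gamma'$ has $\ell(a)\ge1$.*
4. *$\phi_j(t'_j)-\phi_j(s'_j)=\kappa$, and $\phi_l(t'_j)=\phi_l(s'_j)$ for $l\neq j$.*

*The running time and all values are polynomially bounded.*

**Proof.** There are three steps.

**Step 1: The drawing.** Draw $\Gamma$ in the unit disk, with $t_1,\dots,t_J,s_1,\dots,s_J$ in counter-clockwise order on the boundary. Choose radii $\rho_1>\dots>\rho_J>1$.

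Place $s'_j$ at radius $\rho_j$ on the ray through $s_j$, and draw an *incoming path* along that ray to $s_j$. Draw an *outgoing path* from $t_j$ radially to radius $\rho_j$, and then counter-clockwise along that circle. It ends at a point $t'_j$ just before $s'_j$. The remaining short piece of the circle is $e_j$. Nothing is drawn farther out at the angles of $e_j$, which gives Property 2.

The only crossings are between incoming path $i$ and outgoing path $j$, for $i<j$. Make each a vertex $w_{ij}$. The paths are then
$$s'_i,\ w_{i,i+1},\dots,w_{iJ},\ s_i\qquad\text{and}\qquad t_j,\ w_{1j},\dots,w_{j-1,j},\ t'_j .$$

**Step 2: The crossings.** Start with the calibration of Lemma 8, and let $\Phi$ bound its absolute values. Set $\phi(w_{ij})=(2\Phi+1)\,\omega_{ij}$, where
$$\omega_{ij}(l)=\begin{cases}-(J-j+l)^2&l\le i,\\ 0&i<l<j,\\ (J-l+i)^2&l\ge j.\end{cases}$$
We check four kinds of arcs.

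- *From $w_{ij}$ to $w_{i,j+1}$, color $i$.* The increment of $\omega$ is $2(J-j+l)-1>0$ for $l\le i$, and at most 0 otherwise. Its unique maximum is at $l=i$.
- *From $w_{ij}$ to $w_{i+1,j}$, color $j$.* The increment is $2(J-l+i)+1>0$ for $l\ge j$, and at most 0 otherwise. Its unique maximum is at $l=j$.
- *From $w_{iJ}$ to $s_i$, color $i$.* The value $-\omega_{iJ}(l)$ is $l^2$ for $l\le i$, and at most 0 otherwise. Its unique maximum is at $l=i$.
- *From $t_j$ to $w_{1j}$, color $j$.* The value $\omega_{1j}(l)$ is $(J-l+1)^2$ for $l\ge j$, and at most 0 otherwise. Its unique maximum is at $l=j$.

In the last two cases, the scaled margin is at least $2\Phi+1$. The term $\phi(s_i)$ or $\phi(t_j)$ changes it by at most $2\Phi$.

Define $\phi(t'_j)$ as the value at the predecessor of $t'_j$ plus the $j$-th unit vector. We now have a calibration of $\Gamma'$ without the vertices $s'_j$.

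**Step 3: Normalization.** Replace each $\phi_l$ by $2(J\phi_l-\sum_i\phi_i)$. Colored arcs now have length at least 2, and gate arcs have length 0. Add 1 to all coordinates at every vertex $g^+$. All lengths are now at least 1.

Finally, define $\phi(s'_j)$ by Property 4. For a sufficiently large, polynomially bounded $\kappa$, the increment on the only arc leaving $s'_j$ has a positive and unique maximum in coordinate $j$. ◀

We extend each route of $T_j$ to a path from $s'_j$ to $t'_j$. By Fact 7, these routes have length $\kappa$, and all other directed $s'_j$-to-$t'_j$ paths of $\Gamma'$ are longer.

### 5.2 Proof of Part 2 of the Reduction Theorem

Replace each arc $a$ of $\Gamma'$ by a directed $\langle+\rangle$ path of $\ell(a)$ arcs. Draw a $\langle-\rangle$ arc from $s'_j$ to $t'_j$ in the place of $e_j$, and let $L=\kappa+1$. The short bad cycles correspond exactly to the routes. Assign weights, and then remove them, as in Section 4.2. ◀

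### 5.3 Proof of Part 3 of the Reduction Theorem

Let $\Gamma''$ be $\Gamma'$ with the arcs $e_j$ added, and put $\ell(e_j)=1$. Let $k=\kappa+2$. Choose an integer $K\ge k$ larger than every $|\Delta_l(a)|$ in $\Gamma''$.

The vertices of our planar digraph are the faces of $\Gamma''$. For each arc $a$ of $\Gamma''$, we create:

- $\ell(a)$ arcs of weight zero from the face on its right to the face on its left;
- $K$ arcs of weight zero in the opposite direction;
- if $a$ is a gate arc, one further right-to-left arc, called a *link*, with the weight of the gate.

Let $R$ consist of the right-to-left arcs crossing $e_1,\dots,e_J$. The $j$-th goes from the outer face $r$ to a face $u_j$. We may assume that a solution contains all arcs of weight zero. Then $K\geq k$ parallel arcs lead from $u_j$ to $r$. By Menger's theorem, it remains to consider, for each $j$, the arcs entering a set $U$ of faces with $u_j\in U$ and $r\notin U$.

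Orient every edge of $\Gamma''$ that has exactly one side in $U$ so that $U$ is on its left. In this orientation every vertex has equal in-degree and out-degree, and $e_j$ keeps its direction. So these edges include a path $P$ from $s'_j$ to $t'_j$ that avoids $e_j$.

A forward step of $P$ along $a$ is crossed by $\ell(a)$ zero-weight arcs entering $U$. A backward step is crossed by $K$ such arcs. In each case this number is at least the increment of $\phi_j$ on the step. It is strictly larger for:

- backward steps;
- forward steps on arcs of another color;
- forward steps on $e_i$ with $i\ne j$, where the increment is 0.

The increments along $P$ sum to $\kappa$. Counting also the arc across $e_j$, at least $\kappa+1=k-1$ zero-weight arcs enter $U$. If exactly $k-1$ do, then $P$ is a route, and the links of all its gates enter $U$.

Consequently the links of any blocking set give a feasible solution. If every route has at least $h$ gates, then value $1/h$ on the links and 1 on the other arcs is feasible for the cut relaxation.

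Conversely, a route of $T_j$ forms a simple cycle with $e_j$. Let $U$ be the set of faces on the left of this cycle. The arcs entering $U$ are exactly $k-1$ arcs of weight zero and the links of the route. So the links in any feasible solution form a blocking set. ◀

## 6 Constructing Layouts

### 6.1 Drawing along Lines

▶ **Lemma 10** (Straightening Lemma). *Suppose we are given a strip, gates, and $J$ lines with distinct integer slopes that meet each side of the strip in distinct points. For each line we are given a simple digraph, drawn without crossings by left-to-right monotone curves, with a single source on the left side and a single sink on the right side. Some of its vertices are marked. They have distinct abscissae, and the line has a gate at each of these abscissae.*

*Then the digraphs can be redrawn to satisfy Conditions 1 and 2 of Definition 4. The marked vertices lie at the corresponding gates, the digraph contains no other gate, and the sources and sinks appear in the order of the lines. The time and size are polynomial in the unary size of the data.*

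**Proof.** Collect the abscissae of all vertices and all gates, and subdivide every arc at these abscissae.

Fix one digraph. At each collected abscissa, number its vertices from bottom to top by consecutive integers. The marked vertex receives 0 if there is one; otherwise the numbering starts at 1. Put the vertex numbered $i$ at height $i\eta$ above the line, and draw the arcs straight.

Vertical orders are preserved, so no crossing arises within the digraph. The nonzero differences between collected abscissae are at least inverse polynomial. So are the nonzero differences between heights of lines and gates at these abscissae. A small inverse-polynomial $\eta$ therefore keeps the slopes within $1/4$, avoids all unwanted gates, and preserves the order on both sides. ◀

### 6.2 Staircase Tests

Consider *columns* $1,\dots,N$ with positive integer weights. A *staircase test* with $H$ *lanes* and $D$ *positions* is an array of columns $c(\lambda,p)$, for $1\le\lambda\le H$ and $1\le p\le D$, strictly increasing in the lexicographic order of $(\lambda,p)$. A set $Z$ of columns *passes* the test if there are positions
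$$p_1\le p_2\le\dots\le p_H\quad\text{with}\quad c(\lambda,p_\lambda)\in Z\ \text{ for all }\lambda .$$

The digraph of the test is a grid. It has vertices $z_{\lambda,p}$ for $0\le p\le D$, and arcs from $z_{\lambda,p}$ to $z_{\lambda+1,p}$. It also has a two-arc path from $z_{\lambda,p-1}$ to $z_{\lambda,p}$, whose middle vertex is marked with column $c(\lambda,p)$. Its source is $z_{1,0}$ and its sink is $z_{H,D}$.

To draw it, put $z_{\lambda,0}$ at $(c(\lambda,1)-\frac13,0)$. For $p\ge1$, put the marked vertex at $(c(\lambda,p),\frac12-p)$ and $z_{\lambda,p}$ at $(c(\lambda,p)+\frac13,-p)$. All arcs go from left to right, and none cross.

▶ **Lemma 11.** *A set $Z$ passes the test if and only if every source-to-sink path contains a vertex marked with a column of $Z$.*

**Proof.** Paths correspond to nondecreasing maps $f$ from positions to lanes. The path of $f$ visits the $D$ columns $c(f(p),p)$.

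Suppose $Z$ passes. The map $\lambda\mapsto f(p_\lambda)$ is a nondecreasing map of $\{1,\dots,H\}$ to itself, so it has a fixed point $\lambda$. The path visits $c(\lambda,p_\lambda)\in Z$.

Suppose $Z$ fails. Put $p_0=1$. Let $p_\lambda$ be the least $p\ge p_{\lambda-1}$ with $c(\lambda,p)\in Z$, or $D+1$ if there is none. Then $p_H=D+1$. The path that uses lane $\lambda$ at the positions $p_{\lambda-1}\le p<p_\lambda$ avoids $Z$. ◀

▶ **Lemma 12** (Lifting Lemma). *Fix a distribution on staircase tests, and let $M=6N^2$. From $36N^3$ independent samples one can construct a reversing layout with $2M$ gates per column, each having the weight of its column, such that:*

1. *If $Z$ passes every test in the support, then $OPT\le2M\cdot\mathrm{weight}(Z)$.*
2. *If every set of weight at most $\theta$ passes a random test with probability at most $1/2$, then $OPT>M\theta/2$ with probability at least $3/4$.*
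3. *Each route has as many gates as its test has positions.*

*The time and size are polynomial in $N$ and the largest weight.*

**Proof.** Let $B=6N$, so that $M=BN$. For each column $c$ and integer $0\le y<2M$, place a gate $[c,y]$ at
$$\Big(\frac{-1}{M+c},\ \frac{y}{M+c}\Big).$$
For integers $0\le a<M$ and $0\le d<B$, take the line $Y=(dM-a)X+d$. In column $c$ it passes through the gate $[c,a+dc]$.

These $MB=36N^3$ lines have distinct integer slopes, and any two meet at an abscissa with $|X|<B$. In the strip $|X|\le B$ they are therefore sorted by slope on the right side, and in the opposite order on the left side.

Give each line an independent test. Transform the abscissae of its drawing by the increasing map $x\mapsto-1/(M+x)$. Add an arc from the left side to its source and an arc from its sink to the right side. Lemma 10 now gives a reversing layout with Property 3.

The *trace* of a gate set $A$ on line $(a,d)$ is $\{c:[c,a+dc]\in A\}$. By Lemma 11, $A$ is blocking if and only if every trace passes the test of its line. Taking all gates in the columns of $Z$ proves Property 1.

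For Property 2, fix $A$ of weight at most $M\theta/2$. Lines with the same $d$ share no gate, so at least half of them have traces of weight at most $\theta$. By independence, $A$ is blocking with probability at most $2^{-MB/2}=2^{-3MN}$. There are $2^{2MN}$ gate sets. A union bound gives failure probability at most $2^{-MN}\le1/4$. ◀

### 6.3 Tests for Constraint Satisfaction

A *$q$-ary constraint system* has variables over an alphabet $\Sigma$ and a collection $\mathcal C$ of constraints. Each constraint $C$ involves $q$ distinct variables and has a nonempty list $A_C$ of satisfying assignments to them. Every variable occurs in some constraint. The *value* of the system is the largest fraction of constraints satisfied by one assignment.

▶ **Lemma 13** (Test Lemma). *Let $\gamma$ be a positive integer and let $h=48(q+1)^2\gamma$. Given a $q$-ary constraint system, one can construct weighted columns, a number $\mu$, and a sampler of staircase tests such that:*

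1. *If the value is 1, then some set of weight $\mu$ passes every test.*
2. *If the value is at most $h^{-2q}/8$, then every set of weight at most $\gamma\mu$ passes with probability at most $1/2$.*

*The number of columns, their weights, and the running times are polynomial in $h$, $|\Sigma|$, and the size of the system.*

**Proof.** We use two kinds of *items*. A pair $(C,\alpha)$ with $\alpha\in A_C$ is an item of weight 1. A pair $(v,a)$, with $v$ a variable and $a\in\Sigma$, is an item whose weight is the number of constraints containing $v$.

Let $D=\max_C|A_C|$. The lanes are the pairs $(t,i)$ with $1\le t\le h$ and $0\le i\le q$, in lexicographic order. The columns are divided into consecutive *zones*, one per lane. Each zone consists of $2D$ consecutive *blocks*. Each block has one column for each item, with the weight of that item.

To sample a test, make the following uniform choices:

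- a constraint $C$, with variables $v_1,\dots,v_q$;
- an ordering $\alpha_1,\alpha_2,\dots$ of $A_C$;
- an independent shift $\sigma_\lambda\in\{0,\dots,D-1\}$ for each lane $\lambda$.

The test has $|A_C|$ positions. For $\lambda=(t,i)$, the entry $c(\lambda,p)$ lies in block $\sigma_\lambda+p$ of zone $\lambda$. It is the column of $(C,\alpha_p)$ if $i=0$, and the column of $(v_i,\alpha_p(v_i))$ otherwise. The entries increase as required.

**Property 1.** Take all columns whose items agree with a fixed satisfying assignment. They have weight $(q+1)|\mathcal C|$ in each block, so their total weight is
$$\mu=2Dh(q+1)^2|\mathcal C| .$$
This set passes every test, by using in all lanes the position of the assignment's restriction to $C$.

**Property 2.** Let $Z$ have weight at most $\gamma\mu$. For an item $x$, let $f_\lambda(x)$ be the number of its columns in zone $\lambda$ that belong to $Z$, divided by $D$. Given $C$ and the ordering, an entry of lane $\lambda$ with item $x$ belongs to $Z$ with probability at most $f_\lambda(x)$. Different lanes are independent.

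Put $f=\sum_\lambda f_\lambda$ and $F(v)=\sum_af(v,a)$. Define the *load* of $C$ as
$$\sum_{\alpha\in A_C} f(C,\alpha)+\sum_{i=1}^qF(v_i).$$
The average load is $\mathrm{weight}(Z)/(D|\mathcal C|)\le2\gamma h(q+1)^2=h^2/24$. By Markov's inequality, the load exceeds $h^2/6$ with probability at most $1/4$. Fix a constraint $C$ of load at most $h^2/6$.

If $Z$ passes, consider the positions it uses in lanes $(1,0),\dots,(h,0)$. Either they are strictly increasing, or two consecutive ones are equal. In the latter case, all lanes between those two use that same position. So one of the following events occurs.

*Event (a): lanes $(1,0),\dots,(h,0)$ have entries in $Z$ at strictly increasing positions.* Any $h$ distinct assignments appear in a prescribed order with probability $1/h!$. A union bound and the inequality of arithmetic and geometric means give
$$\Pr[\text{(a)}\mid C]\le\frac1{h!}\prod_{t=1}^h\sum_{\alpha\in A_C}f_{(t,0)}(C,\alpha)\le\frac{(h/6)^h}{h!}\le\Big(\frac e6\Big)^h\le\frac18 .$$

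*Event (b): for some $t$, lanes $(t,1),\dots,(t,q)$ have entries in $Z$ at one common position.* Consider the random assignment that independently gives each variable $v$ the value $a$ with probability $f(v,a)/F(v)$, or an arbitrary value if $F(v)=0$. Let $\pi_C$ be the probability that it satisfies $C$. Since $F(v_i)\le h^2$,
$$\Pr[\text{(b)}\mid C]\le\sum_{\alpha\in A_C}\sum_{t=1}^h\prod_{i=1}^qf_{(t,i)}(v_i,\alpha(v_i))\le\sum_{\alpha\in A_C}\prod_{i=1}^qf(v_i,\alpha(v_i))\le h^{2q}\pi_C .$$

The average of $\pi_C$ over all constraints is at most the value of the system. Altogether, $Z$ passes with probability at most $\frac14+\frac18+\frac18=\frac12$. ◀

## 7 Proof of Layout Theorem

**Part 1.** We use the following result of Dinur, Fischer, Kindler, Raz, and Safra.

▶ **Theorem 14** ([11]). *For every $\beta\in(0,1)$, there are constants $q$ and $c>0$ and a polynomial-time reduction from SAT formulas of size $n_0$ to systems of constraints on at most $q$ variables each, over an alphabet of size $2^{O(\log^\beta n_0)}$. Satisfiable formulas give value 1. Unsatisfiable formulas give value at most $\delta=2^{-c\log^\beta n_0}$.*

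Pad each constraint with fresh variables so that it has exactly $q$ distinct ones, and list its satisfying assignments. If some list is empty, or if $n_0$ is below a suitable constant, the formula can be decided directly, so we disregard these cases.

Choose the largest integer $\gamma$ for which $h=48(q+1)^2\gamma$ satisfies $\delta\le h^{-2q}/8$. Then $\gamma=2^{\Theta(\log^\beta n_0)}$. Apply the Test Lemma, and then the Lifting Lemma with $\theta=\gamma\mu$. Let $\tau=2M\mu$. For a satisfiable formula, $OPT\le\tau$. For an unsatisfiable formula, $OPT>\gamma\tau/4$ with probability at least $3/4$.

**Part 2.** Number the vertices of the cubic graph $1,\dots,\nu$ and its edges $1,\dots,\nu'$. Let $\zeta=1/(5(\nu+\nu'))$. Vertex $i$ gets the line $Y=iX$, and edge $j$ gets the line $Y=j(1-X)$. These two lines meet at abscissa $j/(i+j)\in[5\zeta,1-5\zeta]$.

If vertex $i$ is an endpoint of edge $j$, place an *incidence gate* at that point. Also place two *private gates* on the line of each vertex, at abscissae $2\zeta$ and $3\zeta$. All gates have weight 1.

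The digraph of an edge is a path through its two incidence gates. The digraph of a vertex starts with two parallel paths, one through each private gate. They merge at abscissa $4\zeta$ and are followed by three parallel paths, one through each incidence gate. Apply Lemma 10. The strip $[-1,2]$ gives a reversing layout. The strip $[\zeta,1-\zeta]$ gives a swapping layout, whose groups are the vertices and the edges.

A blocking set must contain, for each vertex, both private gates or all three incidence gates. So it contains at least two gates of each vertex, and at least three if it contains any incidence gate of that vertex. The vertices of the latter kind form a vertex cover. Hence $OPT\ge2\nu+\tau$. Equality is attained by taking the incidence gates of a minimum cover and the private gates of the other vertices.

**Part 3.** Use $h$ consecutive zones of $2h$ unit-weight columns each, so $N=2h^2$. A test has $h$ lanes and $h$ positions. Entry $c(\lambda,p)$ is column $\sigma_\lambda+p$ of zone $\lambda$, where the shifts $\sigma_\lambda\in\{0,\dots,h-1\}$ are independent and uniform.

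Let $|Z|\le h^2/8$, with $z_\lambda$ columns in zone $\lambda$. There are at most $4^h$ nondecreasing sequences of positions. So $Z$ passes with probability at most
$$4^h\prod_{\lambda=1}^h\frac{z_\lambda}h\le4^h\,8^{-h}\le\frac12 .$$
The Lifting Lemma gives a reversing layout with $4Mh^2$ gates, with $h$ gates on each route, and with $OPT>Mh^2/16$. This completes the proof of Theorem 5. ◀
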